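# A SHARP SUMMED FORM OF THE APPROXIMATE MAXIMUM PRINCIPLE IN CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study necessary optimality conditions for Euler approximations of nonconvex control problems with endpoint and state constraints. The known Approximate Maximum Principle (AMP) for endpoint-constrained problems bounds the error in the maximum condition at every mesh point and requires the optimal controls to be proper. We prove a summed form that needs no assumption on the optimal controls: the amounts by which the errors exceed a level vanishing with the step $h$ have a bounded sum over the whole grid. We assume that the velocities are bounded, that the data are uniformly Lipschitz in the state, and that equality constraints are relaxed by a sufficiently large constant multiple of $h$. The level is then $O(\sqrt h)$, with subgradients taken within $O(\sqrt h)$ of the optimal trajectory. If the dynamics and equality constraints are smooth and the remaining data are uniformly upper subdifferentiable, the adjoint relations hold along the optimal trajectory itself, for every choice of upper subgradients. In this case the level is $O(h^{\alpha/(1+\alpha)})$ for $\alpha$-Hölder moduli, and the pointwise theorem of Mordukhovich and Shvartsman follows for proper controls. Examples show that the summability, the rates, and the order of the relaxation cannot be improved.

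**Key words.** optimal control, discrete approximations, approximate maximum principle, state constraints, rates of convergence, lower and upper subgradients, mean value inequality

**AMS subject classification.** 49K15, 49M25, 93C55, 49J52.

## 1 Introduction and Preliminaries

The subject of this paper is the accuracy with which optimal solutions of a discretized control problem satisfy the Pontryagin Maximum Principle. The underlying continuous-time problem is

$$
(P)\qquad\begin{cases}
\text{minimize } \varphi_0(x(t_1))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e. } t\in[t_0,t_1],\quad x(t_0)=x_0\in\mathbb R^n,\\
\varphi_i(x(t_1))\le0,\quad i=1,\dots,m,\\
\varphi_i(x(t_1))=0,\quad i=m+1,\dots,m+r,\\
g(t,x(t))\le0,\quad t\in[t_0,t_1].
\end{cases}
$$

For $N\in\mathbb N$ put $h_N:=(t_1-t_0)/N$, $T_N:=\{t_0,t_0+h_N,\dots,t_1-h_N\}$, and $\overline T_N:=T_N\cup\{t_1\}$. The Euler scheme with perturbed constraints gives the problems

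$$
(P_N)\qquad\begin{cases}
\text{minimize } \varphi_0(x_N(t_1))\ \text{ subject to}\\
x_N(t+h_N)=x_N(t)+h_Nf(t,x_N(t),u_N(t)),\quad u_N(t)\in U,\quad t\in T_N,\\
x_N(t_0)=x_0,\\
\varphi_i(x_N(t_1))\le\gamma_{iN},\quad i=1,\dots,m,\\
|\varphi_i(x_N(t_1))|\le\delta_{iN},\quad i=m+1,\dots,m+r,\\
g(t,x_N(t))\le\beta_N,\quad t\in S_N.
\end{cases}
$$

Here $S_N$ is any subset of $\overline T_N\setminus\{t_0\}$. Problems with endpoint constraints only correspond to $S_N=\emptyset$.

Let $H(t,x,p,u):=\langle p,f(t,x,u)\rangle$. Given an optimal pair $(\bar x_N,\bar u_N)$ and an adjoint arc $p_N$, the *error in the maximum condition* is

$$
\varepsilon_N(t):=\sup_{u\in U}H(t,\bar x_N(t),p_N(t+h_N),u)-H(t,\bar x_N(t),p_N(t+h_N),\bar u_N(t)),\quad t\in T_N. \tag{1.1}
$$

When the sets $f(t,x,U)$ are not convex, this error cannot in general be made zero. Gabasov and Kirillova [6] showed that it tends to zero for smooth problems with a free endpoint. Mordukhovich [8] treated smooth endpoint constraints; see also [9, Section 6.4]. Our point of departure is the following result of Mordukhovich and Shvartsman [10, Theorem 4.4], which we recall for locally Lipschitz $\varphi_i$.

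**POINTWISE APPROXIMATE MAXIMUM PRINCIPLE.** *Let $S_N=\emptyset$, let $(U,d)$ be a compact metric space, and let $f$ be continuous, and uniformly smooth in $x$, near the optimal trajectories. Call the $i$th inequality constraint essential if $\gamma_{iN}-\varphi_i(\bar x_N(t_1))=O(h_N)$ and unessential if the ratio of this difference to $h_N$ tends to infinity, and suppose that each is of one of these kinds. Let the cost and the essential inequality constraints be uniformly upper subdifferentiable, and the equality constraints continuously differentiable, near the limit points of $\bar x_N(t_1)$. Assume further:*

(a) CONSISTENCY: *$h_N/\delta_{iN}\to0$ for $i>m$.*

(b) PROPERNESS: *if mesh points $\tau_N\in T_N$ converge along a subsequence and $q\in\mathbb N$ is fixed, then one of the distances $d(\bar u_N(\tau_N),\bar u_N(\tau_N\pm qh_N))$ tends to zero along it.*

*Let $x^*_{iN}$ be arbitrary Fréchet upper subgradients at $\bar x_N(t_1)$ of the cost, the essential constraints, and the equality constraints. Then there are multipliers, vanishing for the unessential constraints, such that*

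$$
\lambda_{iN}\ge0\ \text{ for } i\le m,\qquad \sum_{i=0}^{m+r}|\lambda_{iN}|=1, \tag{1.2}
$$

*and such that $\max_{t\in T_N}\varepsilon_N(t)\to0$ for the solution of*

$$
p_N(t)=p_N(t+h_N)+h_N\frac{\partial f}{\partial x}(t,\bar x_N(t),\bar u_N(t))^*p_N(t+h_N),\qquad p_N(t_1)=-\sum_{i=0}^{m+r}\lambda_{iN}x^*_{iN}. \tag{1.3}
$$

Properness is an assumption on the unknown solutions. It excludes the chattering controls that are typical of nonconvex problems, and the pointwise conclusion is false without it [10, Example 2.1]. The conclusion also fails for convex nonsmooth costs and for nonsmooth dynamics [10, Examples 2.2 and 2.4]. In [11, 12] the same authors reached further classes of nonsmooth endpoint functions, convex ones among them, by weakening the transversality condition. To our knowledge, no earlier AMP for constrained problems dispenses with assumptions on the optimal controls, provides a rate, or admits Lipschitz dynamics or pathwise state constraints.

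We show that, under the assumptions on the data described below, *every* sequence of optimal controls satisfies the *summed maximum condition*

$$
\sum_{t\in T_N}\big[\varepsilon_N(t)-\eta_N\big]_+\le K,\qquad \eta_N\to0, \tag{1.4}
$$

where $[a]_+:=\max\{a,0\}$ and $K$ does not depend on $N$. The sum has $N$ terms and carries no factor $h_N$. Thus, for each $a>0$, the error exceeds $\eta_N+a$ at no more than $K/a$ mesh points, however fine the grid is.

Throughout, the velocities are bounded and the data are uniformly Lipschitz in $x$ near the optimal trajectories. Consistency is weakened to $\delta_{iN}\ge Kh_N$, with $K$ determined by these bounds, by $n$, and by $t_1-t_0$. The results are as follows.

- Theorem 4.3 needs no further assumptions. It yields (1.4) with $\eta_N=O(\sqrt{h_N})$ and explicit constants. The adjoint relations involve lower subgradients and generalized Jacobians at points within $O(\sqrt{h_N})$ of $\bar x_N(t)$.
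- Theorem 5.1 assumes smoothness and upper subdifferentiability as in [10], but allows state constraints. It yields (1.4) with adjoint relations along $\bar x_N$ itself. For $\alpha$-Hölder moduli on a tube of fixed radius, $\eta_N=O(h_N^{\alpha/(1+\alpha)})$.
- Corollary 5.2 concerns uniformly continuous $f$ and $S_N=\emptyset$. It derives the pointwise maximum condition from (1.4) under a condition weaker than properness, and the theorem recalled above follows.

The proofs combine the rounding lemma of Bárány and Grinberg [1] with the multidirectional mean value inequality of Clarke and Ledyaev [3]. Passing from rounded partial sums to trajectories by Gronwall's inequality is familiar in mixed-integer control [14]; see also [15] on the relaxation of Euler schemes. The passage from near-optimality to a maximum condition with a square-root error goes back to Ekeland [5], and multidirectional inequalities were applied to dynamic optimization in [7]. The bound (1.4) comes from applying the mean value inequality to relaxed variations whose total mass equals that of a prescribed number of needle variations.

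Section 2 gives three examples showing that the estimates are sharp. Section 3 collects the tools. Sections 4 and 5 establish the lower and upper subdifferential forms of (1.4). Norms of vectors are Euclidean, norms of matrices are operator norms, and $A^*$ is the transpose of $A$.

## 2 Counterexamples

In this section $[t_0,t_1]=[0,1]$, $S_N=\emptyset$, $N$ is even, and $h=1/N$. Optimal controls exist by compactness. Each example applies to *every* optimal control and *every* choice of multipliers satisfying (1.2).

The first example concerns the summation in (1.4). Taking for $\chi$ the indicator function of $(0,\infty)$, it shows in particular that the pointwise AMP cannot be restored by discarding a bounded number of mesh points.

**Example 2.1 (the summability is best possible).** *Let $\chi\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\chi(s)/s\to\infty$ as $s\downarrow0$. There is a two-dimensional linear problem with a compact control set and one inequality constraint such that*

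$$
\sum_{t\in T_N}\chi\big([\varepsilon_N(t)-\eta_N]_+\big)\to\infty\quad\text{for every sequence }\eta_N\to0.
$$

**Proof.** Put $a_0:=1$ and $a_j:=a_{j-1}/(2M_j)$ for $j\ge1$, choosing the integers $M_j\ge2$ successively so large that

$$
M_j\chi(a_j/8)=\frac{a_{j-1}}{16}\cdot\frac{\chi(a_j/8)}{a_j/8}\ge j.
$$

Then $b_j:=\sum_{i>j}M_ia_i=\frac12\sum_{i\ge j}a_i<a_j$ for all $j\ge0$. Let $v_j:=(a_j,2^{-j}a_j)$ and $U:=\{0,v_0,v_1,\dots\}$, and consider the problem

$$
\begin{cases}
\text{minimize } -x_2(1)\ \text{ subject to}\\
x(t+h)=x(t)+hu(t),\quad u(t)\in U,\quad x(0)=0,\\
x_1(1)-\frac12\le b_0h.
\end{cases}
$$

Set $M_0:=N/2$. If a control takes the value $v_i$ exactly $\ell_i$ times, the task is to maximize $\sum_i2^{-i}\ell_ia_i$ subject to $\sum_i\ell_ia_i\le\sum_iM_ia_i$.

We claim that an optimal control has $\ell_j=M_j$ whenever $M_0+\dots+M_j\le N$. Suppose that $\ell_i=M_i$ for $i<j$. Since $b_j<a_j$, feasibility gives $\ell_j\le M_j$. If $\ell_j=M_j-l$ with $l\ge1$, then $\sum_{i>j}\ell_ia_i\le la_j+b_j<2la_j$, and hence

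$$
\sum_{i>j}2^{-i}\ell_ia_i<2^{-j}la_j.
$$

A control that takes each $v_i$ with $i\le j$ exactly $M_i$ times and vanishes elsewhere is then feasible and strictly better. This proves the claim by induction.

The adjoint arc is $p\equiv(-\lambda_1,\lambda_0)$, and $\sup_U H\ge[\lambda_0-\lambda_1]_+\ge a_j[\lambda_0-\lambda_1]_+$. At a mesh point where $\bar u_N(t)=v_j$ with $j\ge1$, we therefore have

$$
\varepsilon_N(t)\ge a_j\big(\max\{\lambda_0,\lambda_1\}-2^{-j}\lambda_0\big)\ge a_j/4.
$$

For fixed $j$ and all large $N$, the sum in question is thus at least $M_j\chi(a_j/8)\ge j$. □

With a free endpoint, the error is $O(h)$ for concave costs and Lipschitz $\partial f/\partial x$ [10, Theorem 4.1]. The next example shows that under one inequality constraint it can be of order $\sqrt h$ on a fixed fraction of the grid, even for polynomial data.

**Example 2.2 (the rates are best possible).** *For each $\alpha\in(0,1]$ there are a problem with linear dynamics and $C^{1,\alpha}$ endpoint functions and numbers $d_N\sim(h/2)^{1/(1+\alpha)}$ such that, for large $N$, one has $\varepsilon_N(t)\ge d_N^\alpha/16$ at no fewer than $N/4$ mesh points. This remains true if the gradients in (1.3) are evaluated at any point $y$ with $\|y-\bar x_N(1)\|\le d_N/2$.*

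**Proof.** Consider

$$
\begin{cases}
\text{minimize } x_2(1)-x_1(1)^4\ \text{ subject to}\\
x(t+h)=x(t)+hu(t),\quad u(t)\in\{0,1\}^2,\quad x(0)=(-\frac12,-\frac12),\\
|x_1(1)|^{1+\alpha}-x_2(1)\le h/2.
\end{cases}
$$

The reachable set is $(h\mathbb Z)^2\cap[-\frac12,\frac12]^2$. A feasible endpoint has $x_2=jh$ with $j\ge0$, and

$$
x_1^4\le\tfrac14|x_1|^{1+\alpha}\le\tfrac14(j+\tfrac12)h.
$$

The cost is therefore positive if $j\ge1$, while it equals $-x_1^4$ if $j=0$. Hence the optimal endpoints are $(\pm d_N,0)$, where $d_N$ is the largest multiple of $h$ not exceeding $(h/2)^{1/(1+\alpha)}$. For large $N$, each component of an optimal control takes each of the values $0$ and $1$ at least $N/4$ times.

The adjoint arc is constant, with

$$
p_2=\lambda_1-\lambda_0,\qquad |p_1|\ge\lambda_1|y_1|^\alpha-4|y_1|^3,\qquad d_N/2\le|y_1|\le3d_N/2.
$$

If $\lambda_1\le1/4$, then $|p_2|\ge1/2$. Otherwise $|p_1|\ge|y_1|^\alpha/8\ge d_N^\alpha/16$ for large $N$. It remains to note that

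$$
\varepsilon_N(t)=\sum_{i=1}^2\big([p_i]_+-p_i\bar u_i(t)\big),
$$

where each term is nonnegative and the $i$th term equals $|p_i|$ at no fewer than $N/4$ points. □

The last example shows that the constant in the requirement $\delta_{iN}\ge Kh_N$ must be large enough in relation to the data.

**Example 2.3 (the order of the relaxation is best possible).** *For each $c>0$ there is a two-dimensional linear problem with one equality constraint and $\delta_{1N}=ch$ such that $\varepsilon_N(t)\ge\min\{c,1/2\}$ at no fewer than $N/2$ mesh points.*

**Proof.** First let $c=1/2$ and consider

$$
\begin{cases}
\text{minimize } -x_1(1)\ \text{ subject to}\\
x_1(t+h)=x_1(t)+hu_1(t),\quad x_1(0)=0,\\
x_2(t+h)=x_2(t)+h\big(x_1(t)-(1-t)u_1(t)+2u_2(t)\big),\quad x_2(0)=-1,\\
u(t)\in\{0,1\}^2,\qquad |x_2(1)|\le h/2.
\end{cases}
$$

Since $\sum_{t\in T_N}x_1(t)=\sum_{t\in T_N}(1-t-h)u_1(t)$, we have

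$$
x_2(1)=h\big(2j-x_1(1)\big),\qquad j:=\sum_{t\in T_N}u_2(t)-N/2\in\mathbb Z.
$$

As $0\le x_1(1)\le1$, feasibility means that $j=0$ and $x_1(1)\le1/2$. Thus each component of an optimal control takes each of its two values exactly $N/2$ times.

From (1.3) we get $p_2\equiv-\lambda_1$ and $p_1(t)=\lambda_0-(1-t)\lambda_1$. Up to a term independent of $u$,

$$
H(t,\bar x(t),p(t+h),u)=(\lambda_0+h\lambda_1)u_1-2\lambda_1u_2.
$$

If $|\lambda_1|\ge1/4$, the second coefficient has modulus at least $1/2$. Otherwise the first one does. This proves the assertion for $c=1/2$. For general $c$, multiply the constraint by $2c$ and use $\lambda_0+2c|\lambda_1|\ge\min\{1,2c\}$. □

## 3 Tools of Nonsmooth and Convex Analysis

All functions in this section are locally Lipschitz on finite-dimensional spaces. We write $\partial\varphi(x)$ for the *basic (limiting) subdifferential*, the set of limits of Fréchet subgradients at points tending to $x$. It is nonempty, its elements are bounded in norm by any local Lipschitz constant, and it reduces to the gradient for $C^1$ functions. We write $\overline\partial F(x)$ for Clarke's *generalized Jacobian*.

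We use the following rules from [13, Corollary 10.9 and Theorem 10.49] and [2, Theorem 2.6.6]:

$$
\partial(\varphi+\psi)(x)\subset\partial\varphi(x)+\partial\psi(x),\qquad \partial\langle q,F\rangle(x)\subset\{A^*q\mid A\in\overline\partial F(x)\}, \tag{3.1}
$$

$$
\partial(\varphi\circ F)(x)\subset\bigcup_{q\in\partial\varphi(F(x))}\partial\langle q,F\rangle(x). \tag{3.2}
$$

They imply the *maximum rule*: each subgradient of a finite maximum $\max_j\psi_j$ at $x$ belongs to $\sum_j\mu_j\partial\psi_j(x)$ for some probability vector $\mu$ supported on the indices attaining the maximum.

The next statement is the limiting form of the inequality of Clarke and Ledyaev. What matters for us is that one subgradient serves all the points of $Y$.

**Proposition 3.1 (multidirectional mean value inequality).** *Let $\Phi\colon\mathbb R^l\to\mathbb R$ be locally Lipschitz, let $z_0\in\mathbb R^l$, and let $Y\subset\mathbb R^l$ be nonempty, compact, and convex. Then there are $z\in\operatorname{co}(\{z_0\}\cup Y)$ and $z^*\in\partial\Phi(z)$ such that*

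$$
\min_Y\Phi-\Phi(z_0)\le\langle z^*,z'-z_0\rangle\quad\text{for all } z'\in Y.
$$

**Proof.** The theorem of [3] (see also [4, Section 3.2]) states the following. For every $a<\min_Y\Phi-\Phi(z_0)$ and every $\rho>0$, there is a point within distance $\rho$ of $\operatorname{co}(\{z_0\}\cup Y)$ at which $\Phi$ has a proximal subgradient $z^*$ with $\langle z^*,z'-z_0\rangle>a$ for all $z'\in Y$. Let $a$ tend to its upper bound and $\rho\downarrow0$. The points and the subgradients remain bounded, and any cluster point of these pairs has the required property. □

The following result is due to Bárány and Grinberg [1]. We include their linear dependence argument for completeness.

**Proposition 3.2 (rounding of partial sums).** *Let $C_1,\dots,C_N$ be finite subsets of the closed ball of radius $L$ about the origin of $\mathbb R^n$, and let $a_j\in\operatorname{co}C_j$. Then there are $c_j\in C_j$ with*

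$$
\Big\|\sum_{j=1}^l(c_j-a_j)\Big\|\le2nL\quad\text{for all } l=1,\dots,N.
$$

**Proof.** Represent $a_j$ as the barycenter of a probability measure $\pi_j$ on $C_j$. At stage $l=1,\dots,N$ we modify $\pi_1,\dots,\pi_l$, without enlarging their supports or changing the sum of their barycenters, until at most $n$ of them are not point masses.

Indeed, if $n+1$ of them are not point masses, choose two atoms $c_j',c_j''$ of each and a nontrivial relation $\sum_j\xi_j(c_j'-c_j'')=0$. Move the signed mass $s\xi_j$ from $c_j''$ to $c_j'$, increasing $s$ from zero until an atom disappears. This can happen only finitely many times.

After stage $N$ choose $c_j$ in the support of $\pi_j$. At the end of stage $l$, the barycenters of $\pi_1,\dots,\pi_l$ had the sum $a_1+\dots+a_l$. Point masses are never modified, so all but at most $n$ of these barycenters were already equal to $c_j$. Each of the others differs from $c_j$ by at most $2L$. □

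Finally, a *modulus* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(\rho)\to0$ as $\rho\downarrow0$. We call $x^*$ an *$\omega$-upper subgradient* of $\varphi$ at $x$ on a neighborhood $V$ of $x$ if

$$
\varphi(x')\le\varphi(x)+\langle x^*,x'-x\rangle+\omega(\|x'-x\|)\,\|x'-x\|\quad\text{for all } x'\in V. \tag{3.3}
$$

Letting $x'\to x$ along the direction $-x^*$ shows that $\|x^*\|$ does not exceed the Lipschitz constant of $\varphi$. *Uniform upper subdifferentiability* around a point, as used in [10], means that such vectors exist at all nearby $x$ with common $\omega$ and $V$. In that case (3.3) holds locally for all Fréchet upper subgradients; see [10, Proposition 3.2 and (4.2)].

## 4 Summed AMP in Lower Subdifferential Form

The results of this section hold for each fixed $N$, so we omit this index except in $T_N$, $\overline T_N$, and $S_N$. The control set $U$ is an arbitrary nonempty set. Let $(\bar x,\bar u)$ be feasible for $(P_N)$, let $L,R>0$, and let $\mathbb B_t$ be the closed ball of radius $R$ about $\bar x(t)$. Our standing assumption is:

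**(A1)** The pair $(\bar x,\bar u)$ is optimal among the feasible pairs with $\max_t\|x(t)-\bar x(t)\|<R$. For $t\in T_N$ and $u\in U$, the mapping $f(t,\cdot,u)$ is $L$-Lipschitz and bounded in norm by $L$ on $\mathbb B_t$. Each $g(t,\cdot)$, $t\in S_N$, is $L$-Lipschitz on $\mathbb B_t$, and each $\varphi_i$ is $L$-Lipschitz on $\mathbb B_{t_1}$.

Composing the data with the projections onto these balls, we may suppose that the bounds hold on all of $\mathbb R^n$. This affects neither (A1) nor the conclusions, which involve only interior points of the balls. Put

$$
E:=e^{L(t_1-t_0)},\qquad \kappa:=2nL^2E,\qquad C:=9L^3E^2,
$$

and fix $k\in\mathbb N$ such that

$$
2LE(k+n)h<R. \tag{4.1}
$$

We list the cost and the constraints as a finite family of triples $(\psi_j,\tau_j,e_j)$, each consisting of a function, a time, and a bound:

$$
\big(\varphi_0,t_1,\varphi_0(\bar x(t_1))\big);\quad (\varphi_i,t_1,\gamma_i),\ 1\le i\le m;\quad (\pm\varphi_i,t_1,\delta_i),\ i>m;\quad (g(t,\cdot),t,\beta),\ t\in S_N.
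$$

The *slacks* $s_j:=e_j-\psi_j(\bar x(\tau_j))$ are nonnegative, and the slack of the cost is zero.

Next we define relaxed variations. Put $D_t(x,u):=f(t,x,u)-f(t,x,\bar u(t))$. Since $f(t,\bar x(t),U)$ is bounded, there are finite sets $V_t\subset U$ with

$$
\min_{v\in V_t}\|D_t(\bar x(t),u)-D_t(\bar x(t),v)\|\le L^2Eh\quad\text{for all } u\in U,\ t\in T_N. \tag{4.2}
$$

For a real array $w=(w_{tv})_{t\in T_N,\,v\in V_t}$ set $\bar w_t:=\sum_vw_{tv}$ and

$$
F_t(x,w):=f(t,x,\bar u(t))+\sum_{v\in V_t}w_{tv}D_t(x,v).
$$

Let $y_w$ be the solution of

$$
y_w(t+h)=y_w(t)+hF_t(y_w(t),w),\qquad y_w(t_0)=x_0.
$$

The mapping $w\mapsto y_w$ is locally Lipschitz on the whole space of arrays, and $y_0=\bar x$. We work with the polytope

$$
W:=\Big\{w\ \Big|\ w_{tv}\ge0,\quad \bar w_t\le1,\quad \sum_{t\in T_N}\bar w_t\le k\Big\}.
$$

For $w\in W$, the vector $F_t(x,w)$ is a convex combination of admissible velocities.

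**Lemma 4.1 (hidden convexity).** *Under* (A1) *and* (4.1), *every $w\in W$ satisfies*

$$
\max_{t\in\overline T_N}\|y_w(t)-\bar x(t)\|\le2LEkh,\qquad \max_j\{\psi_j(y_w(\tau_j))-e_j\}\ge-\kappa h.
$$

**Proof.** Write $y=y_w$. The first estimate follows by iterating

$$
\|y(t+h)-\bar x(t+h)\|\le(1+Lh)\|y(t)-\bar x(t)\|+2Lh\bar w_t.
$$

Apply Proposition 3.2 to the sets $f(t,y(t),V_t\cup\{\bar u(t)\})$ and the points $F_t(y(t),w)$. It gives an ordinary control $u$ with

$$
\Big\|\sum_{s<t}\big(f(s,y(s),u(s))-F_s(y(s),w)\big)\Big\|\le2nL,\quad t\in\overline T_N,
$$

where $s$ runs over mesh points. The trajectory $x$ of this control satisfies

$$
\|x(t)-y(t)\|\le2nLh+Lh\sum_{s<t}\|x(s)-y(s)\|.
$$

The discrete Gronwall inequality gives $\|x(t)-y(t)\|\le2nLEh$, and so $\max_t\|x(t)-\bar x(t)\|<R$ by (4.1).

If $\psi_j(x(\tau_j))<e_j$ held for all $j$, the pair $(x,u)$ would be feasible with a smaller cost, contrary to (A1). Hence $\psi_j(x(\tau_j))\ge e_j$ for some $j$. For this index, $\psi_j(y(\tau_j))-e_j\ge-2nL^2Eh$. □

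**Lemma 4.2 (adjoint representation of subgradients).** *Assume* (A1). *Given vectors $b(t)\in\mathbb R^n$, $t\in\overline T_N$, put $\Lambda(w'):=\sum_t\langle b(t),y_{w'}(t)\rangle$. Let $w\in W$, $y:=y_w$, and $\zeta\in\partial\Lambda(w)$. Then there are matrices*

$$
A(t)\in\overline\partial_xf(t,y(t),\bar u(t))\quad\text{and}\quad B(t)\quad\text{with}\quad \|B(t)\|\le L,\quad \|B(t)-A(t)\|\le2L\bar w_t \tag{4.3}
$$

*such that $\zeta_{tv}=-h\langle q(t+h),D_t(y(t),v)\rangle$ for all $t\in T_N$ and $v\in V_t$, where*

$$
q(t)=q(t+h)+hB(t)^*q(t+h)-b(t),\qquad q(t_1)=-b(t_1). \tag{4.4}
$$

**Proof.** For $t\in\overline T_N$ and $q\in\mathbb R^n$ define

$$
\Lambda_{t,q}(w'):=\sum_{s<t}\langle b(s),y_{w'}(s)\rangle-\langle q,y_{w'}(t)\rangle.
$$

Then $\Lambda=\Lambda_{t_1,-b(t_1)}$, and $\Lambda_{t_0,q}$ is constant. For $t\in T_N$ we have $\Lambda_{t+h,q}=\Gamma\circ\Psi$, where

$$
\Psi(w'):=\Big(\sum_{s<t}\langle b(s),y_{w'}(s)\rangle,\ y_{w'}(t),\ w'\Big),\qquad
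\Gamma(a,x,w'):=a+\langle b(t)-q,x\rangle-h\langle q,F_t(x,w')\rangle.
$$

Consider the decomposition

$$
F_t(x,w')=F_t(x,w)+\sum_v(w'_{tv}-w_{tv})D_t(y(t),v)+\sum_v(w'_{tv}-w_{tv})\big(D_t(x,v)-D_t(y(t),v)\big).
$$

The last sum has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$ about $(y(t),w)$, so it contributes nothing to subgradients at this point. The middle sum is affine in $w'$. The first term is a convex combination of the mappings $f(t,\cdot,\bar u(t))$ and $f(t,\cdot,v)$.

By (3.1), each element of $\partial\Gamma(\Psi(w))$ therefore has the form $(1,\ b(t)-q-hB^*q,\ \zeta^t)$. Here

$$
B=(1-\bar w_t)A+\sum_vw_{tv}A_v,\qquad A\in\overline\partial_xf(t,y(t),\bar u(t)),\quad A_v\in\overline\partial_xf(t,y(t),v),
$$

and the array $\zeta^t$ has the entries $-h\langle q,D_t(y(t),v)\rangle$ at time $t$ and zeros at all other times. Such matrices $A,B$ satisfy (4.3). Now (3.2) gives

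$$
\partial\Lambda_{t+h,q}(w)\subset\zeta^t+\bigcup_B\partial\Lambda_{t,\;q+hB^*q-b(t)}(w).
$$

Applying this inclusion successively for $t=t_1-h,\dots,t_0$ proves the lemma. □

We call numbers $\lambda_0,\dots,\lambda_{m+r}$ and $\nu(t)$, $t\in\overline T_N$, *normalized multipliers* if

$$
\lambda_i\ge0\ \text{ for } i\le m,\qquad \nu\ge0,\qquad \nu=0\ \text{ off } S_N,\qquad \sum_{i=0}^{m+r}|\lambda_i|+\sum_{t\in S_N}\nu(t)=1.
$$

Terms containing $\nu(t)$ are omitted when $t\notin S_N$. The defect in complementary slackness is the following sum of nonnegative terms:

$$
\Delta(\lambda,\nu):=\sum_{i=1}^m\lambda_i\big(\gamma_i-\varphi_i(\bar x(t_1))\big)+\sum_{i=m+1}^{m+r}\big(|\lambda_i|\delta_i-\lambda_i\varphi_i(\bar x(t_1))\big)+\sum_{t\in S_N}\nu(t)\big(\beta-g(t,\bar x(t))\big).
$$

**Theorem 4.3 (summed AMP for Lipschitz problems).** *Assume* (A1), *let $k\in\mathbb N$ satisfy* (4.1), *and let $\delta_i>2\kappa h$ for $i>m$. Then there are normalized multipliers $(\lambda,\nu)$ and arcs $y,p\colon\overline T_N\to\mathbb R^n$ with the following properties.*

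(i) *One has $\max_t\|y(t)-\bar x(t)\|\le2LEkh$, and $\lambda_i\varphi_i(y(t_1))>0$ whenever $i>m$ and $\lambda_i\ne0$.*

(ii) *The adjoint and transversality inclusions hold:*

$$
p(t)\in p(t+h)+h\,\overline\partial_xf(t,y(t),\bar u(t))^*p(t+h)-\nu(t)\,\partial_xg(t,y(t)),\quad t\in T_N,
$$

$$
-p(t_1)\in\sum_{i=0}^{m+r}\partial(\lambda_i\varphi_i)(y(t_1))+\nu(t_1)\,\partial_xg(t_1,y(t_1)).
$$

(iii) *One has $\Delta(\lambda,\nu)\le4\kappa h$.*

(iv) *The error* (1.1), *computed along $(\bar x,\bar u)$ with this $p$, satisfies*

$$
\sum_{t\in T_N}\Big[\varepsilon(t)-\frac\kappa k-Ckh\Big]_+\le\kappa, \tag{4.5}
$$

*and fewer than $k$ terms of this sum are nonzero.*

**Proof.** Consider the locally Lipschitz function

$$
\Phi(w,\theta):=\max_j\big\{\psi_j(y_w(\tau_j))-\psi_j(\bar x(\tau_j))-\theta s_j\big\},\quad\theta\in\mathbb R.
$$

The slacks are nonnegative and one of them vanishes, so $\Phi(0,3/4)=0$. By Lemma 4.1,

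$$
\Phi(w,\theta)\ge\Phi(w,1)\ge-\kappa h\quad\text{for } w\in W,\ \theta\le1. \tag{4.6}
$$

Apply Proposition 3.1 with $z_0=(0,3/4)$ and $Y=W\times\{1\}$. Since $0\in W$, we obtain a point $(w,\theta)\in W\times[3/4,1]$ and a subgradient $(\zeta,\zeta_0)\in\partial\Phi(w,\theta)$ such that

$$
\langle\zeta,w'\rangle+\tfrac14\zeta_0\ge-\kappa h\quad\text{for all } w'\in W. \tag{4.7}
$$

Put $y:=y_w$. The distance estimate in (i) follows from Lemma 4.1.

By (3.2) and the maximum rule, there are a probability vector $\mu$, supported on the indices attaining the maximum in $\Phi(w,\theta)$, and subgradients $\xi_j\in\partial\psi_j(y(\tau_j))$ such that

$$
\zeta_0=-\sum_j\mu_js_j,\qquad \zeta\in\partial\Lambda(w).
$$

Here $\Lambda$ is the function of Lemma 4.2 with $b(t):=\sum_{j:\,\tau_j=t}\mu_j\xi_j$. Note that $\sum_t\|b(t)\|\le L$. Take $A$, $B$, and $q$ from that lemma. Then (4.7) becomes

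$$
h\sum_{t,v}w'_{tv}\langle q(t+h),D_t(y(t),v)\rangle+\frac14\sum_j\mu_js_j\le\kappa h\quad\text{for all } w'\in W. \tag{4.8}
$$

We next define the multipliers. Suppose that $\mu_j>0$ for one of the triples $(\pm\varphi_i,t_1,\delta_i)$ with $i>m$. This index attains the maximum, and $\psi_j(\bar x(t_1))\ge-\delta_i$. Hence (4.6) gives

$$
\psi_j(y(t_1))=\Phi(w,\theta)+\theta\delta_i+(1-\theta)\psi_j(\bar x(t_1))\ge-\kappa h+(2\theta-1)\delta_i\ge\frac{\delta_i}2-\kappa h>0.
$$

Thus at most one of the two triples of the $i$th equality constraint has positive weight. Let $\lambda_i$ be the weight of $+\varphi_i$ minus the weight of $-\varphi_i$. Let the remaining $\lambda_i$ and the $\nu(t)$ be the corresponding weights $\mu_j$. These multipliers are normalized, and (i) holds. Moreover, $\Delta(\lambda,\nu)=\sum_j\mu_js_j$, so (4.8) with $w'=0$ gives (iii).

Define $p$ by

$$
p(t)=p(t+h)+hA(t)^*p(t+h)-b(t),\qquad p(t_1)=-b(t_1).
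$$

Then (ii) holds. By (4.3) and (4.4) we have $\|q(t)\|\le LE$. Also,

$$
(p-q)(t)=\big(I+hA(t)^*\big)(p-q)(t+h)+h\big(A(t)-B(t)\big)^*q(t+h),\qquad (p-q)(t_1)=0.
$$

Consequently,

$$
\|p(t)-q(t)\|\le E\sum_{s\in T_N}h\cdot2L\bar w_s\cdot LE\le2L^2E^2kh.
$$

It remains to prove (iv). Given $t\in T_N$ and $u\in U$, choose $v\in V_t$ by (4.2). Since $D_t(\cdot,u)$ is bounded by $2L$ and $D_t(\cdot,v)$ is $2L$-Lipschitz,

$$
\begin{aligned}
&\langle p(t+h),D_t(\bar x(t),u)\rangle-\langle q(t+h),D_t(y(t),v)\rangle\\
&\qquad\le2L^2E^2kh\cdot2L+LE\big(L^2Eh+2L\cdot2LEkh\big)\le Ckh.
\end{aligned}
$$

Taking the supremum over $u$, we get

$$
\varepsilon(t)\le\max_{v\in V_t}\langle q(t+h),D_t(y(t),v)\rangle+Ckh.
$$

Let $J\subset T_N$ have at most $k$ elements. For each $t\in J$ put $w'_{tv}=1$ at one maximizing $v$, and let all other entries of $w'$ vanish. Then $w'\in W$, and (4.8) yields

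$$
\sum_{t\in J}\big(\varepsilon(t)-Ckh\big)\le\kappa. \tag{4.9}
$$

The set $J_0:=\{t\in T_N\mid\varepsilon(t)-Ckh>\kappa/k\}$ has fewer than $k$ elements, since any $k$ of them would violate (4.9). We may therefore take $J=J_0$ in (4.9), which gives (4.5). □

**Remark 4.4 (the choice of $k$).** If $L$ and $R$ do not depend on $N$, then $k=\lceil h^{-1/2}\rceil$ satisfies (4.1) for large $N$. This gives (1.4) with $K=\kappa$ and $\eta_N=O(\sqrt h)$, together with $\|y-\bar x\|=O(\sqrt h)$. Smaller values of $k$ bring $y$ closer to $\bar x$ at the price of a larger error. This price cannot be reduced in order: in Example 2.2, the choice $k=\lfloor d_N/(4LEh)\rfloor$, which is of order $h^{-\alpha/(1+\alpha)}$, forces an error of order at least $1/k$ on a quarter of the grid. One cannot take $y=\bar x$, because in [10, Example 2.2] the error would then equal one on a fixed fraction of the grid.

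**Remark 4.5 (closed target sets).** Let $\Omega\subset\mathbb R^n$ be nonempty and closed. The constraint $x(t_1)\in\Omega$ is the equality constraint with $\varphi_i=\operatorname{dist}(\cdot,\Omega)$. Although $0\in\partial\varphi_i$ on $\Omega$, this does not trivialize the theorem. If $\lambda_i\ne0$, then (i) gives $\lambda_i>0$ and $y(t_1)\notin\Omega$. Every element of $\partial\varphi_i(y(t_1))$ is then a *unit* normal to $\Omega$ at a point nearest to $y(t_1)$; see [13, Example 8.53].

## 5 Summed AMP in Upper Subdifferential Form

We now return to sequences of problems and move the adjoint relations onto the optimal trajectories. Suppose that, for all large $N$, the pair $(\bar x_N,\bar u_N)$ satisfies (A1) with a constant $L$ independent of $N$ and a radius $R_N$ such that $R_N/h_N\to\infty$. We add the following assumption, in which the balls are those of (A1).

**(A2)** There is a modulus $\omega$, independent of $N$, with the following properties for large $N$.

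- The mappings $f(t,\cdot,\bar u_N(t))$, $t\in T_N$, and $\varphi_i$, $i>m$, are $C^1$ inside their balls. Their derivatives at distance $\rho$ from the center differ from those at the center by at most $\omega(\rho)$.
- Each of the functions $\varphi_i$, $i\le m$, and $g(t,\cdot)$, $t\in S_N$, has an $\omega$-upper subgradient on its ball at the center.

Put

$$
\sigma_N:=\inf_{0<\rho\le R_N}\Big\{\frac{h_N}\rho+\rho+\omega(\rho)\Big\}>0.
$$

The choice $\rho=\min\{R_N,\sqrt{h_N}\}$ shows that $\sigma_N\to0$.

**Theorem 5.1 (summed AMP along optimal trajectories).** *There is a constant $K$, depending only on $n$, $L$, and $t_1-t_0$, with the following property. Let* (A1) *and* (A2) *hold as above, and let $\delta_{iN}\ge Kh_N$ for $i>m$ and large $N$. Choose arbitrary $\omega$-upper subgradients $x^*_{iN}$ of $\varphi_i$, $i\le m$, and $g_N^*(t)$ of $g(t,\cdot)$, $t\in S_N$, as in* (A2). *Put $x^*_{iN}:=\nabla\varphi_i(\bar x_N(t_1))$ for $i>m$.*

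*Then for all large $N$ there are normalized multipliers with $\Delta(\lambda_N,\nu_N)\le Kh_N$ such that the solution of*

$$
\begin{aligned}
p_N(t)&=p_N(t+h_N)+h_N\frac{\partial f}{\partial x}(t,\bar x_N(t),\bar u_N(t))^*p_N(t+h_N)-\nu_N(t)g_N^*(t),\quad t\in T_N,\\
p_N(t_1)&=-\sum_{i=0}^{m+r}\lambda_{iN}x^*_{iN}-\nu_N(t_1)g^*_N(t_1)
\end{aligned} \tag{5.1}
$$

*satisfies*

$$
\sum_{t\in T_N}\big[\varepsilon_N(t)-K\sigma_N\big]_+\le K. \tag{5.2}
$$

*If $\liminf R_N>0$ and $\omega(\rho)=O(\rho^\alpha)$ with $0<\alpha\le1$, then $\sigma_N=O(h_N^{\alpha/(1+\alpha)})$.*

**Proof.** Write $h=h_N$ and choose $\rho=\rho_N\in(0,R_N]$ with

$$
h/\rho+\rho+\omega(\rho)\le2\sigma_N. \tag{5.3}
$$

Then $\rho/h\to\infty$, and $\omega(\rho)\le L$ for large $N$. For $i\le m$ replace $\varphi_i$ by

$$
\widetilde\varphi_i(x):=\varphi_i(\bar x_N(t_1))+\langle x^*_{iN},x-\bar x_N(t_1)\rangle+\omega(\rho)\|x-\bar x_N(t_1)\|,
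$$

and replace $g(t,\cdot)$ in the same way, using $g_N^*(t)$ and $\bar x_N(t)$.

The new functions are $2L$-Lipschitz. They agree with the old ones at the centers and, by (3.3), majorize them on the balls of radius $\rho$. Hence $(\bar x_N,\bar u_N)$ satisfies (A1) for the new problem with the constant $L':=2L$ and the radius $\rho$, and the slacks are unchanged.

Let $E',\kappa',C'$ be the constants of Section 4 corresponding to $L'$, and require $K\ge4\kappa'$. Put

$$
k:=\Big\lceil\frac{\rho}{4L'E'h}\Big\rceil.
$$

Since $\rho/h\to\infty$, we have $2L'E'(k+n)h<\rho$ for large $N$, so Theorem 4.3 applies. It gives normalized multipliers with $\Delta\le4\kappa'h$, an arc $y$ with $\max_t\|y(t)-\bar x_N(t)\|<\rho$, and an adjoint arc $\widetilde p$ whose error $\widetilde\varepsilon$ satisfies

$$
\sum_{t\in T_N}\Big[\widetilde\varepsilon(t)-4L'E'\kappa'\frac h\rho-\frac{C'\rho}{2L'E'}\Big]_+\le\kappa'. \tag{5.4}
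$$

With these multipliers, write (5.1) as

$$
p_N(t)=\big(I+hA(t)^*\big)p_N(t+h)-b(t),\qquad p_N(t_1)=-b(t_1).
$$

By Theorem 4.3(ii), the arc $\widetilde p$ solves a system of the same form with coefficients $\widetilde A(t)$ and $\widetilde b(t)$, and $\|\widetilde p(t)\|\le L'E'$. Every subgradient of $\widetilde\varphi_i$ lies within $\omega(\rho)$ of $x^*_{iN}$, and the same holds for the state constraint. Together with (A2) and the normalization, this gives

$$
\|\widetilde A(t)-A(t)\|\le\omega(\rho),\qquad \sum_{t\in\overline T_N}\|\widetilde b(t)-b(t)\|\le\omega(\rho).
$$

Subtracting the two systems and iterating backward, we obtain

$$
\|p_N(t)-\widetilde p(t)\|\le K_1\omega(\rho),\qquad K_1:=E\big(1+(t_1-t_0)L'E'\big).
$$

The velocities are bounded by $L$, so $\varepsilon_N(t)\le\widetilde\varepsilon(t)+2LK_1\omega(\rho)$. Now (5.3) and (5.4) imply (5.2) with

$$
K:=\max\big\{4\kappa',\ 8L'E'\kappa',\ C'/(L'E'),\ 4LK_1\big\}.
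$$

For the last assertion, take $\rho=h_N^{1/(1+\alpha)}$ in the definition of $\sigma_N$. □

We finish by identifying mesh points at which the error is small. Let $(U,d)$ be a metric space. For $\tau\in T_N$ and $a>0$ put

$$
M_N(\tau,a):=\#\big\{t\in T_N\ \big|\ |t-\tau|+d(\bar u_N(t),\bar u_N(\tau))\le a\big\}.
$$

Call a sequence $\tau_N\in T_N$, possibly defined only along a subsequence, *recurrent* if $M_N(\tau_N,a)\to\infty$ for every $a>0$. For instance, if the controls alternate between two fixed values at every step, then all sequences of mesh points are recurrent, although the controls are not proper.

**Corollary 5.2 (pointwise AMP).** *Let $S_N=\emptyset$, and let $f$ be uniformly continuous on $Q\times U$ for a set $Q$ containing all the points $(t,\bar x_N(t))$. Let $p_N$ be given either by Theorem 5.1, or by Theorem 4.3 with $L$ independent of $N$, $k_N\to\infty$, and $k_Nh_N\to0$. Then $\varepsilon_N(\tau_N)\to0$ for every recurrent sequence $\tau_N$. In particular, if the optimal controls are proper, then $\max_{t\in T_N}\varepsilon_N(t)\to0$.*

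**Proof.** In both cases (1.4) holds. Since $S_N=\emptyset$, the arcs $p_N$ are bounded by $LE$ and are $L^2E$-Lipschitz on the grid. The arcs $\bar x_N$ are $L$-Lipschitz there. By (1.1) and the uniform continuity of $f$, there is a modulus $\varpi$, independent of $N$, such that $|\varepsilon_N(t)-\varepsilon_N(\tau)|\le\varpi(a)$ for all $t$ counted in $M_N(\tau,a)$. Averaging over these points and using (1.4), we get

$$
\varepsilon_N(\tau)\le\eta_N+\varpi(a)+\frac K{M_N(\tau,a)}.
$$

For a recurrent sequence, let first $N\to\infty$ and then $a\downarrow0$.

Now let the controls be proper, and suppose that $\varepsilon_N(\tau_N)$ stays away from zero along a subsequence. We may assume that $\tau_N$ converges. Given $l\in\mathbb N$ and $a>0$, properness applied with $q=1,\dots,l$ gives $M_N(\tau_N,a)\ge l$ for large $N$. Thus $\tau_N$ is recurrent, a contradiction. □

**Remark 5.3 (recovery of the pointwise theorem).** Under the hypotheses of the theorem recalled in Section 1, assumption (A1) holds for large $N$ with fixed $L$ and $R$. Assumption (A2) holds for all the data except possibly the unessential constraints, and every Fréchet upper subgradient is an admissible choice. Delete the unessential constraints, and let $R_N$ be the minimum of $R$ and of their slacks divided by $L$. Then $R_N/h_N\to\infty$. The deleted constraints hold automatically within distance $R_N$ of $\bar x_N(t_1)$, so (A1) holds for the reduced problems with the radii $R_N$. Consistency gives $\delta_{iN}\ge Kh_N$ for large $N$.

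Theorem 5.1 and Corollary 5.2 now yield the whole conclusion of that theorem, including the vanishing of the multipliers of the unessential constraints. Properness enters only in the passage from (5.2) to the pointwise condition. Example 2.1 shows that this passage is impossible without an additional assumption.
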